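\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RG}{\mathcal{R}(G)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\Var}{Var}

\title{On equitable scores and the least hedgeable verification measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

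\begin{document}

\maketitle

\begin{abstract}
\noindent Equitable scores for single-valued forecasts are often described as resistant to hedging, a claim that \citet{taggart2026} have disputed. We make the question quantitative. A perfect physical model issues a random draw from the predictive distribution, and we ask how far its score can be exceeded by another forecast that uses the same information.

When performance is expressed as a lead time of a reversible Markov process, hedging can halve the lead time, whatever the verification measure. Our main theorem identifies the measures for which it can do no more. We assume a climatology with full support, regularity conditions on the process, and linear level sets with bounded continuous kernels. In the range between no skill and perfect skill, these measures are then exactly the increasing transformations of Cohen's weighted kappa with negative definite weights. For binary forecasts, this singles out the Heidke skill score. A bounded continuous scoring function has the same optimality property if and only if it is equitable and equivalent to a negative definite kernel.

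We also find a least hedgeable bounded equitable score for every climatology, and compute the worst-case gain in skill for every generalized diagonal score with a finite positive equitability constant. The gain is at least $1/4$ for any score. For SEEPS with a dry probability of $0.85$ it is $0.538$, which is more than for squared error. Averaging a generalized diagonal score with its median-consistent counterpart always gives exactly $1/4$.
\end{abstract}

\section{Introduction}\label{s:intro}

A single run of a weather model is meant to be a possible state of the atmosphere. Were the model perfect, its output would be a random draw from the distribution of the future given the available information. Such a forecast rarely optimizes a verification score. A competitor with the same information can do better by smoothing it, sharpening it or shifting it. This complicates any comparison between a physical model and a system that has been trained on the score.

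Equitability was introduced in part to limit such incentives. A scoring function is equitable if, under the climatological distribution, its expected value does not depend on the forecast \citep{gandin1992}. The SEEPS score for precipitation has this property and has been recommended as difficult to hedge \citep{rodwell2010,north2013}. \citet{taggart2026} examined that recommendation. They placed SEEPS and many other equitable scores in one family, the generalized diagonal score (GDS), and showed that its optimal forecasts lie where the predictive and climatological distribution functions cross. Since these forecasts can be far from meteorologically natural ones, they advise against calling equitable scores resistant to hedging.

Their results describe the direction in which these scores pull a forecaster. It remains to ask how strong the pull is, which verification measures make it weakest, and whether equitability has anything to do with the answer. We study the largest advantage that a forecast can have over a random draw based on the same information, the worst case being taken over all states of information compatible with a given climatology. The main results are as follows.

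\begin{itemize}
\item If performance is expressed as a lead time of a reversible reference process, then hedging can halve the lead time under every verification measure (Proposition~\ref{prop:barrier}). We call a measure \textit{minimally hedgeable} if hedging can do no more than this.
\item Suppose that the climatology has full support and that the measure is identifiable, as are means and ratios of means of bounded continuous scores. Then it is minimally hedgeable for some reference process if and only if it ranks forecasts as a weighted kappa with negative definite weights does, in the sense of Theorem~\ref{thm:kappa}. Outcomes may be categories, numbers or fields. Symmetry, negative definiteness and the correction for chance are all conclusions of the theorem.
\item With full support, a bounded continuous scoring function is minimally hedgeable if and only if it is equitable and equivalent to a negative definite kernel. We also classify the scoring functions that are optimal at a single intermediate level of skill (Theorem~\ref{thm:scores}).
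\item For every climatology we find a bounded equitable score that is least hedgeable at all levels of skill simultaneously. It meets the universal bound precisely when no outcome has probability above $1/2$. As the climate becomes dry, the worst-case gain under every bounded equitable score approaches the whole range of skill (Theorem~\ref{thm:equitable}).
\item We compute the worst-case gain for every GDS with a finite positive equitability constant. It is never smaller than the gain for the median-consistent score with the same weights, and the average of the two scores has the least possible gain (Theorem~\ref{thm:gds}).
\end{itemize}

Upper bounds for particular scores are classical. Under squared error, a random draw has twice the error of the mean \citep{leith1974}. \citet{cover1967} proved a sharp bound for misclassification loss, and \citet{gneiting2012} showed that the factor of two is an upper bound for metrics and negative definite kernels. The correlation skill of a single member of a perfect ensemble is the square of that of the infinite ensemble mean \citep{sardeshmukh2000}. Our Propositions~\ref{prop:kappa} and~\ref{prop:Sdu} are simple extensions of these facts. It is also known that sampling cannot usefully be made exactly optimal; see \citet{ferro2014} on fair ensemble scores and \citet{blau2018} on image restoration. The contribution here is to optimize over the verification measure and to classify the optimizers. We know of no earlier results of that kind.

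Section~\ref{s:setting} fixes notation, Sections~\ref{s:reference}--\ref{s:gds} state the results, and Section~\ref{s:discussion} discusses their implications and limits. All proofs are in the appendix.

\section{Mathematical setting and notation}\label{s:setting}

Forecasts and observations take values in a Polish space $\cO$, such as a finite set of categories, an interval or a space of gridded fields. The climatology $G$ is a Borel probability measure on $\cO$ that is not a point mass. It has \textit{full support} if every nonempty open set has positive probability. A function $f$ is \textit{centred} if $\int f\,\dd G=0$, and $fG$ denotes the signed measure with density $f$. For a function $k$ on $\cO\times\cO$ we write $k(\nu,\nu')=\iint k\,\dd\nu\,\dd\nu'$, with a point $x$ standing for the Dirac measure $\delta_x$.

Scoring functions $S:\cO\times\cO\to\RRR$ are measurable, negatively oriented and, unless stated otherwise, bounded. We always assume that $S(G,G)>\EEE_G S(Y,Y)$, so that perfect forecasts beat random ones. The score $S$ is \textit{equitable} if $S(x,G)$ does not depend on $x$. Scores $S$ and $S'$ are \textit{equivalent} if $S'(x,y)=aS(x,y)+h(y)$ for some $a>0$ and some function $h$.

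By a \textit{negative definite kernel} we mean a function
\begin{equation}\label{eq:d}
d(x,y)=\|\varphi(x)-\varphi(y)\|^2,
\end{equation}
where $\varphi$ is a bounded measurable map from $\cO$ into a separable real Hilbert space $\cH$ and is not constant $G$-almost everywhere. For continuous kernels this representation is equivalent to the usual definition \citep{schoenberg1938}. Examples are $\one\{x\neq y\}$ on a finite set and $|x-y|^\beta$, $0<\beta\leq2$, on a bounded interval.

Let $\cJ$ denote the set of joint distributions of a forecast and an observation for which the observation has distribution $G$. A \textit{verification measure} is any function $\Phi:\cJ\to\RRR$, with larger values preferred.

\begin{defn}\label{def:system}
A \textit{forecast system} is a random pair $(F,X)$, where $F$ is a probability measure on $\cO$ with $\EEE F=G$ and $X$ takes values in $\cO$. Given $(F,X)$, the observation $Y$ and the \textit{sampled forecast} $X^*$ are independent draws from $F$. We write
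\[
P=\EEE[\delta_X\otimes F]\qquad\text{and}\qquad P^*=\EEE[F\otimes F]
\]
for the distributions of $(X,Y)$ and $(X^*,Y)$.
\end{defn}

Here $F$ is the ideal predictive distribution, $X^*$ is the output of a perfect model, and $X$ is any forecast based on the same information. For example, $X$ may be a mean, a crossing point, or a relabelling of a sampled forecast as in \citet{stephenson2000}. In this paper, \textit{hedging} means issuing $X$ instead of $X^*$.

\section{Hedging and reference processes}\label{s:reference}

Different verification measures have different units. To compare them, we ask which member of a fixed family of forecasts each measure regards as equal in quality to the forecast at hand.

\begin{defn}\label{def:reference}
A \textit{reference process} is a semigroup $(T_\tau)_{\tau>0}$ of Markov kernels on $\cO$ such that each distribution $P_\tau(\dd x,\dd y)=G(\dd x)T_\tau(x,\dd y)$ is symmetric and the following conditions hold.
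\begin{enumerate}
\item[(R1)] For each $\tau$ there is $c_\tau>0$ such that $T_\tau(x,\cdot\,)\geq c_\tau G$ for all $x$.
\item[(R2)] The centred functions in $L^2(G)$ have an orthonormal basis of bounded functions $e_i$ satisfying $T_\tau e_i=\ee^{-\lambda_i\tau}e_i$, where $0<\lambda_i<\infty$.
\end{enumerate}
\end{defn}

Thus $P_\tau$ describes the persistence forecast at lead time $\tau$ for a stationary reversible Markov process. Examples include all irreducible reversible continuous-time chains on finitely many categories, and reflecting Brownian motion on $[0,1]$. For every $G$ there is also the \textit{Peirce process}
\begin{equation}\label{eq:peirce}
T_\tau(x,\cdot\,)=u\,\delta_x+(1-u)G,\qquad u=\ee^{-\tau}.
\end{equation}
Its forecast knows the outcome with probability $u$ and guesses otherwise, which is the device that \citet{peirce1884} used to define skill.

\begin{prop}\label{prop:barrier}
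The forecast system with $X\sim G$ and $F=T_\tau(X,\cdot\,)$ has $P=P_\tau$ and $P^*=P_{2\tau}$. Consequently, suppose that $\Phi(P_\tau)$ is strictly decreasing in $\tau$, and that $K>0$ satisfies
\begin{equation}\label{eq:factor}
\Phi(P^*)\leq\Phi(P_{K\tau})\quad\Longrightarrow\quad\Phi(P)\leq\Phi(P_\tau)
\end{equation}
for every forecast system and every $\tau>0$. Then $K\geq2$.
\end{prop}

The hedged forecast in this proposition has distribution $G$. It therefore passes every check based on the distribution of the forecasts alone, including checks of frequency bias, variance and spatial spectra.

\begin{defn}\label{def:minimal}
A verification measure $\Phi$ is \textit{minimally hedgeable} for a reference process if $\Phi(P_\tau)$ is strictly decreasing in $\tau$ and \eqref{eq:factor} holds with $K=2$ for every forecast system and every $\tau>0$.
\end{defn}

The reference process only supplies the units in this definition. The forecast systems are unrestricted.

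\section{Minimally hedgeable verification measures}\label{s:kappa}

The \textit{weighted kappa} of \citet{cohen1968}, with a negative definite kernel $d$ as its weights, is
\[
\kappa_d(P)=1-\frac{\EEE_P\,d(X,Y)}{\EEE_P\,d(X,G)}.
\]
The kernel $\one\{x\neq y\}$ gives the skill score of \citet{heidke1926}, and squared error gives the concordance correlation coefficient of \citet{lin1989}.

\begin{prop}\label{prop:kappa}
If $d$ is a negative definite kernel, then $\kappa_d(P)^2\leq\kappa_d(P^*)$ for every forecast system. Hence $\kappa_d$ is minimally hedgeable for the Peirce process.
\end{prop}

Our main result is a converse, which holds in the following class.

\begin{defn}\label{def:identifiable}
A verification measure $\Phi$ is \textit{identifiable} if, for each of its values $c$ with $\inf\Phi<c<\sup\Phi$, there is a bounded continuous function $V_c$ on $\cO\times\cO$ such that
\[
\sgn\EEE_P V_c=\sgn(\Phi(P)-c)\qquad\forall P\in\cJ.
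\]
\end{defn}

If $\Phi(P)=\EEE_PA/\EEE_PB$, where $A$ and $B$ are bounded and continuous and the denominator is positive, then we may take $V_c=A-cB$. This covers mean scores, weighted kappas and the threat score, subject to those regularity conditions. For categorical forecasts, identifiability follows from a natural requirement: pooling two samples with the same climatology should give a value between those of the two parts. This is a version of known results \citep{dekel1986,steinwart2014}.

\begin{prop}\label{prop:pooling}
Suppose that $\cO$ is finite and that $\Phi$ is continuous. If $\Phi$ is either constant or strictly monotone on each line segment in $\cJ$, then $\Phi$ is identifiable.
\end{prop}

\begin{thm}\label{thm:kappa}
Suppose that $G$ has full support, that $(T_\tau)$ is a reference process and that $\Phi$ is identifiable. Then the following are equivalent.
\begin{enumerate}
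\item[(i)] $\Phi$ is minimally hedgeable for $(T_\tau)$.
\item[(ii)] There are $\lambda>0$ and a nonzero bounded continuous map $\varphi:\cO\to\cH$, with $T_\tau\varphi=\ee^{-\lambda\tau}\varphi$ almost everywhere for each $\tau$, such that the kernel \eqref{eq:d} satisfies
\begin{equation}\label{eq:same order}
\sgn\big(\Phi(P)-\Phi(P_\tau)\big)=\sgn\big(\kappa_d(P)-\ee^{-\lambda\tau}\big)\qquad\forall P\in\cJ,\ \forall\tau>0.
\end{equation}
\end{enumerate}
In particular, (i) implies that $\Phi$ is a strictly increasing function of $\kappa_d$ on the set where $0<\kappa_d<1$.
\end{thm}

The proof has two parts. Perturbing the system of Proposition~\ref{prop:barrier} relates the level sets of $\Phi$ at lead times $\tau$ and $2\tau$. Iterating this relation would make level sets cross, unless $\Phi$ responds to only one rate of decay of the reference process.

The reference process affects only which kernels $d$ are allowed. For the Peirce process, every centred $\varphi$ satisfies the eigenfunction condition with $\lambda=1$.

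\begin{cor}\label{cor:heidke}
Suppose that $G$ has full support and that $\Phi$ is identifiable and minimally hedgeable for some reference process.
\begin{enumerate}
\item[(i)] $\Phi$ is minimally hedgeable for the Peirce process.
\item[(ii)] If there are two categories, then $\Phi$ is a strictly increasing function of the Heidke skill score wherever that score lies in $(0,1)$.
\end{enumerate}
\end{cor}

The so-called equitable threat score equals $\kappa/(2-\kappa)$, where $\kappa$ is the Heidke skill score. Although it is only asymptotically equitable \citep{hogan2010}, it is therefore minimally hedgeable. Some structural assumption is needed for uniqueness. With two categories, the correlation coefficient also satisfies the inequality of Proposition~\ref{prop:kappa}, and it is not a function of the Heidke skill score.

\section{Minimally hedgeable scoring functions}\label{s:scores}

The \textit{skill} associated with a scoring function $S$ is
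\[
\Sk_S(P)=\frac{S(G,G)-\EEE_PS(X,Y)}{S(G,G)-\EEE_GS(Y,Y)}.
\]
It is $0$ for a random draw from climatology and $1$ for a perfect forecast, and equivalent scores have the same skill. For a forecast system we write
\[
t=\Sk_S(P)\qquad\text{and}\qquad r=\Sk_S(P^*).
\]
The \textit{hedging profile} and \textit{hedging gain} of $S$ are
\[
\psi_S(\rho)=\sup\{t:r\leq\rho\}\quad(0\leq\rho\leq1)\qquad\text{and}\qquad\Gamma(S)=\sup(t-r),
\]
where the suprema are over forecast systems. The system $X\sim G$, $F=u\delta_X+(1-u)G$ has $t=u$ and $r=u^2$. Every scoring function therefore satisfies
\begin{equation}\label{eq:universal}
\psi_S(\rho)\geq\sqrt\rho\qquad\text{and}\qquad\Gamma(S)\geq\tfrac14,
\end{equation}
and $\Sk_S$ is minimally hedgeable for the Peirce process exactly when $\psi_S(\rho)=\sqrt\rho$ on $(0,1)$. For the same system, $(1-r)/(1-t)=1+u$. So the worst-case `double penalty' on a realistic forecast cannot be reduced below a factor of two by any scoring function, including one that compares whole fields.

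For a negative definite kernel $d$ and $0\leq u\leq1$, define
\begin{equation}\label{eq:Sdu}
S_{d,u}(x,y)=d(x,y)-(1-u)\,d(x,G).
\end{equation}
This family runs from an equitable score at $u=0$ to the kernel itself at $u=1$. Subtracting $d(x,G)$ is essentially how \citet{potts1996} made the LEPS score equitable.

\begin{prop}\label{prop:Sdu}
Under $S_{d,u}$, every forecast system satisfies $0\leq r\leq1$ and $2ut\leq u^2+r$. This remains true for unbounded $\varphi$ if $\varphi(X)$ and $\varphi(Y)$ are square integrable.
\end{prop}

Taking $u=1$ shows that negative definite kernels have hedging gain at most $1/2$. So does squared error when second moments are finite.

\begin{thm}\label{thm:scores}
Suppose that $G$ has full support and that $S$ is a bounded continuous scoring function.
\begin{enumerate}
\item[(i)] Let $0<u<1$. Then $\psi_S(u^2)=u$ if and only if $S$ is equivalent to $S_{d,u}$ for some negative definite kernel $d$.
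\item[(ii)] $\Gamma(S)=1/4$ if and only if $S$ is equivalent to $S_{d,1/2}$ for some negative definite kernel $d$.
\item[(iii)] The following are equivalent:
\begin{enumerate}
\item[(a)] $\psi_S(\rho)=\sqrt\rho$ for two distinct values $\rho$ in $(0,1)$;
\item[(b)] $\psi_S(\rho)=\sqrt\rho$ for every $\rho$ in $[0,1]$;
\item[(c)] $S$ is equitable and is equivalent to a negative definite kernel.
\end{enumerate}
\end{enumerate}
\end{thm}

Part (iii) derives equitability from resistance to hedging at two intermediate levels of skill, with no requirement about forecasts that have no skill. It also shows what equitability lacks: after a term depending only on the observation is removed, the score must be symmetric, zero on the diagonal and negative definite.

\section{The least hedgeable equitable scores}\label{s:equitable}

If a negative definite kernel $d$ is equitable, then $\Sk_d=\kappa_d$, and so $\psi_d(\rho)=\sqrt\rho$ by Proposition~\ref{prop:kappa}. Such kernels can be produced by a multiplicative correction, in place of the additive one in \eqref{eq:Sdu}. The proof adapts the centring argument of \citet{hersch1970}.

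\begin{prop}\label{prop:rescale}
Let $d$ be given by \eqref{eq:d}, and suppose that every atom of the distribution of $\varphi(Y)$ under $G$ has mass less than $1/2$. Then there are $m$ in $\cH$ and $\sigma>0$ such that
\[
\tilde d(x,y)=\frac{d(x,y)}{\big(\|\varphi(x)-m\|^2+\sigma^2\big)\big(\|\varphi(y)-m\|^2+\sigma^2\big)}
\]
is an equitable negative definite kernel.
\end{prop}

For a continuous distribution function $G$ on $\RRR$, there is an explicit example whose penalty grows as the forecast moves away from the observation. \citet{polya1931} proved that
\[
\int_{-1}^1|v-z|^\beta(1-z^2)^{-(1+\beta)/2}\,\dd z=\frac{\pi}{\cos(\pi\beta/2)}\qquad(|v|\leq1,\ 0<\beta<1).
\]
Let $B:[-1,1]\to[0,1]$ be the distribution function with density proportional to $(1-z^2)^{-(1+\beta)/2}$. The identity says that the negative definite kernel
\begin{equation}\label{eq:fractional}
S(x,y)=\big|B^{-1}(G(x))-B^{-1}(G(y))\big|^\beta
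\end{equation}
is equitable. It is thus a minimally hedgeable error in probability space.

Precipitation is different, because one outcome often has probability greater than $1/2$. For $0<b\leq1/2$, define
\begin{equation}\label{eq:psi gamma}
\Psi_b(\rho)=
\begin{cases}
\sqrt{\dfrac{\rho}{4b(1-b)}}, & 0\leq\rho\leq\dfrac b{1-b},\\[2ex]
\dfrac{\rho}{b+(1-b)\rho}, & \dfrac b{1-b}\leq\rho\leq1,
\end{cases}
\qquad
\gamma(b)=
\begin{cases}
\dfrac{1-\sqrt b}{1+\sqrt b}, & b\leq\dfrac14,\\[2ex]
\dfrac1{16b(1-b)}, & b\geq\dfrac14.
\end{cases}
\end{equation}

\begin{thm}\label{thm:equitable}
Let $p=\max_yG(\{y\})$ and $b=\min(1/2,1-p)$. Every bounded equitable scoring function $S$ satisfies
\[
\psi_S(\rho)\geq\Psi_b(\rho)\quad\forall\rho\in[0,1]\qquad\text{and}\qquad\Gamma(S)\geq\gamma(b),
\]
and there is one that attains all these bounds. If $p<1/2$, an equitable negative definite kernel does so. If $p\geq1/2$ and $G(\{o\})=p$, the Peirce score for the event $Y\neq o$ does so.
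\end{thm}

Suppose, for example, that it is dry on more than eight days in nine. Then every bounded equitable score has gain above $1/2$, and so is more hedgeable than squared error. No choice of thresholds or penalties for the wet outcomes avoids this.

\section{The generalized diagonal score}\label{s:gds}

Now let $\cO$ be an interval, and identify distributions with their distribution functions. Let $G^{-1}(\alpha)=\min\{z:G(z)\geq\alpha\}$, and let $\RG$ be the set of values in $(0,1)$ that $G$ attains. The elementary score of \citet{ehm2016} is
\[
S_{\beta,\theta}(x,y)=\beta\,\one\{x\leq\theta<y\}+(1-\beta)\,\one\{y\leq\theta<x\}.
\]
Given a Borel measure $\mu$ on $(0,1)$ and $0\leq u\leq1$, define the possibly unbounded score
\begin{equation}\label{eq:Su}
S^{(u)}(x,y)=\int_{\RG}S_{(1-u)\alpha+u/2,\,G^{-1}(\alpha)}(x,y)\,\dd\mu(\alpha).
\end{equation}
Then $S^{(0)}$ is the GDS of \citet{taggart2026} for single-valued forecasts, which builds on \citet{ben2018}. Up to equivalence, it includes SEEPS, the revised LEPS score and the score of \citet{gerrity1992}. The score $S^{(1)}$ is consistent for the median, and includes the median version of the FIRM score \citep{taggart2022}. Their average is $S^{(1/2)}$.

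\begin{thm}\label{thm:gds}
Suppose that $c=\int_{\RG}\alpha(1-\alpha)\,\dd\mu(\alpha)$ is positive and finite. Let $\nu$ be the probability measure $c^{-1}\alpha(1-\alpha)\,\dd\mu(\alpha)$ on $\RG$, and write $b_\alpha=\min(\alpha,1-\alpha)$. Then
\[
\Gamma(S^{(0)})=\int\gamma(b_\alpha)\,\dd\nu(\alpha),\qquad
\Gamma(S^{(1/2)})=\frac14,\qquad
\Gamma(S^{(1)})=\int\gamma_1(b_\alpha)\,\dd\nu(\alpha),
\]
where $\gamma_1(b)=(1/2-b)/(1-b)$ for $b\leq1/4$ and $\gamma_1(b)=\gamma(b)$ otherwise. Each supremum is attained. Moreover $\Gamma(S^{(1)})\leq\Gamma(S^{(0)})$, with equality if and only if $\nu$ is concentrated on $[1/4,3/4]$.
\end{thm}

\begin{table}[t!]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
score $S^{(0)}$ and climatology & $\Gamma(S^{(0)})$ & $\Gamma(S^{(1/2)})$ & $\Gamma(S^{(1)})$ & least equitable gain\\
\hline
Gerrity, terciles & 0.281 & 0.250 & 0.281 & 0.250\\
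revised LEPS, continuous $G$ & 0.325 & 0.250 & 0.313 & 0.250\\
SEEPS, $p_1=0.50$ & 0.335 & 0.250 & 0.325 & 0.250\\
SEEPS, $p_1=0.70$ & 0.409 & 0.250 & 0.371 & 0.298\\
SEEPS, $p_1=0.85$ & 0.538 & 0.250 & 0.443 & 0.442\\
\hline
\end{tabular}
\caption{Hedging gains from Theorems~\ref{thm:equitable} and~\ref{thm:gds}. For LEPS, $\mu$ is Lebesgue measure. For SEEPS with dry probability $p_1$, the measure $\nu$ has equal masses at $p_1$ and $(2+p_1)/3$, and the last column refers to scores on the three SEEPS categories.}
\label{tab:gains}
\end{table}

Table~\ref{tab:gains} gives examples. For SEEPS with $p_1=0.85$, the forecast system constructed in the proof has $r=0.231$ and $t=0.769$. The whole of that improvement is obtained without any new information.

The score $S^{(u)}$ rewards a forecast at or below a threshold $\theta$ when $F(\theta)>(1-u)G(\theta)+u/2$. The curve that the predictive distribution must cross is therefore the climatological one, shrunk towards $1/2$. For two categories, the same decision rule arises in maximizing the Heidke skill score when its optimal value is $u$ \citep{bryan1967,mason1979}. This agrees with Theorem~\ref{thm:kappa}, since $\kappa_d(P)\geq u$ if and only if $\EEE_PS_{d,u}\leq0$.

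\section{Discussion}\label{s:discussion}

\subsection{What equitability achieves}

The proponents of equitability identified a necessary condition. Under the hypotheses of Theorem~\ref{thm:scores}, a scoring function that resists hedging as well as possible at every level of skill must be equitable. The doubts of \citet{taggart2026} are nevertheless borne out for the scores in use. The usual additive correction removes the gain when the forecaster has no information, but it is twice the size that minimizes the worst-case gain. Within the family \eqref{eq:Su}, the full correction never gives a smaller worst-case gain than no correction at all.

In a dry climate, Theorem~\ref{thm:equitable} shows that the difficulty lies with equitability itself. Weighted kappa escapes it by being a ratio of mean scores. It vanishes whenever forecast and observation are independent, and satisfies Proposition~\ref{prop:kappa} in every climate.

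\subsection{Scope of the results}

Our baseline is a random draw from the predictive distribution. If the directive is to issue a mean or a quantile, a consistent scoring function removes the incentive to deviate. If two or more independent members are available, fair ensemble scores do the same \citep{ferro2014}.

The gains are worst cases for long-run performance with a known climatology and an ideal predictive distribution. They are not estimates for any operational model. A small gain is also only one criterion for choosing a score, and the kernel $d$ must still reflect which errors matter.

Finally, Theorem~\ref{thm:kappa} uses (R1) and (R2). These conditions exclude the Ornstein--Uhlenbeck process, which corresponds to the Gaussian experiment of \citet{taggart2026}. Proposition~\ref{prop:barrier} does not use them, and holds for that process too.

\subsection{Summary and recommendations}

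For comparisons between single runs of physical models and systems that may have been tuned to a score, the results suggest the following.
\begin{enumerate}
\item A claim of resistance to hedging should name its baseline and give a bound. Theorem~\ref{thm:gds} supplies the exact bound for a GDS.
\item If a ratio of mean scores is acceptable, use a weighted kappa with negative definite weights.
\item If a mean score is required and no outcome has probability above $1/2$, use an equitable negative definite kernel, such as \eqref{eq:fractional} for a continuous climatology.
\item If a mean score is required in a dry climate, consider replacing SEEPS by the corresponding $S^{(1/2)}$. This keeps the categories and weights, gives up equitability, and has the least possible worst-case gain.
\end{enumerate}

\appendix

\section{Proofs of results}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
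Symmetry of $P_\tau$ gives $\EEE F=G$, and clearly $P=P_\tau$. For bounded $f$ and $g$, symmetry and the semigroup property give
\[
\EEE[f(X^*)g(Y)]=\int(T_\tau f)(T_\tau g)\,\dd G=\int f\,T_{2\tau}g\,\dd G,
\]
so $P^*=P_{2\tau}$. If $K<2$, the system with lead time $K\tau/2$ has $P^*=P_{K\tau}$ and $\Phi(P)=\Phi(P_{K\tau/2})>\Phi(P_\tau)$, contradicting \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:kappa} and~\ref{prop:Sdu}]
Translate and scale $\varphi$ so that $\int\varphi\,\dd G=0$ and $\int\|\varphi\|^2\,\dd G=1$. Then $d(x,G)=1+\|\varphi(x)\|^2$, and
\begin{equation}\label{eq:kappa phi}
\kappa_d(P)=\frac{2\,\EEE_P\langle\varphi(X),\varphi(Y)\rangle}{1+\EEE_P\|\varphi(X)\|^2}\qquad\forall P\in\cJ.
\end{equation}
Given a forecast system, put $M=\int\varphi\,\dd F$ and $v=\EEE\|\varphi(X)\|^2$. Then $\kappa_d(P^*)=\EEE\|M\|^2$, and the Cauchy--Schwarz inequality gives
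\[
\kappa_d(P)^2=\frac{4\,(\EEE\langle\varphi(X),M\rangle)^2}{(1+v)^2}\leq\frac{4v}{(1+v)^2}\,\EEE\|M\|^2\leq\kappa_d(P^*).
\]
Since $\kappa_d(P_\tau)=\ee^{-\tau}$ for the Peirce process, Proposition~\ref{prop:kappa} follows.

Under $S_{d,u}$ we have $t=\EEE\langle\varphi(X),M\rangle+u(1-v)/2$ and $r=\EEE\|M\|^2$. Jensen's inequality gives $r\leq1$, and
\[
u^2+r-2ut=\EEE\|M-u\varphi(X)\|^2\geq0.
\]
Only square integrability was used.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pooling}]
Let $\inf\Phi<c<\sup\Phi$. The sets $A=\{\Phi>c\}$ and $B=\{\Phi<c\}$ are nonempty, disjoint, convex and open in the polytope $\cJ$. So there is an affine function $\ell$, not identically zero on $\cJ$, with $\ell\geq0$ on $A$ and $\ell\leq0$ on $B$. It cannot vanish on a nonempty open subset of $\cJ$, so it takes both signs.

If $P\in A$ and $\ell(P)=0$, a small step towards a point where $\ell<0$ stays in $A$, which is impossible. Hence $\ell>0$ on $A$, and similarly $\ell<0$ on $B$. If $\Phi(P)=c$, strict monotonicity on segments shows that $P$ is in the closures of both $A$ and $B$, so $\ell(P)=0$. Finally, every affine function on $\cJ$ has the form $P\mapsto\EEE_PV$.
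\end{proof}

The next proofs use the following decomposition. Let $s$ be bounded and measurable with $s(G,G)=0$. Put $a(x)=s(x,G)$ and $h(y)=s(G,y)$, and define $k$ by
\begin{equation}\label{eq:anova}
s(x,y)=k(x,y)+a(x)+h(y).
\end{equation}
Then $a$ and $h$ are centred, and $k$ is \textit{doubly centred}, meaning that $k(x,G)=k(G,y)=0$ for all $x$ and $y$. All three functions are continuous if $s$ is. For every forecast system,
\begin{equation}\label{eq:values}
\EEE_Ps=\EEE[k(X,F)+a(X)]\qquad\text{and}\qquad\EEE_{P^*}s=\EEE\,k(F,F).
\end{equation}

\begin{lem}\label{lem:perturb}
Fix a reference process and $\tau>0$, and write $T=T_\tau$ and $F_x=T(x,\cdot\,)$. Let $s$ and $s^*$ be bounded and measurable, with
\[
s(G,G)=s^*(G,G)=0\qquad\text{and}\qquad\EEE_{P_\tau}s=\EEE_{P_{2\tau}}s^*=1.
\]
Suppose that $\EEE_{P^*}s^*\leq1$ implies $\EEE_Ps\leq1$ for every forecast system. Let $k,a$ and $k^*$ be the components of $s$ and $s^*$ in \eqref{eq:anova}. Then, for all bounded centred $f$ and $g$,
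\begin{enumerate}
\item[(i)] $2k(fG,gG)=k^*((Tf)G,gG)+k^*(gG,(Tf)G)$;
\item[(ii)] $k^*(gG,gG)\geq0$;
\item[(iii)] $2k(x,F_x)+2a(x)-k^*(F_x,F_x)=1$ for $G$-almost every $x$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that every forecast system satisfies
\begin{equation}\label{eq:L}
L:=2\,\EEE_Ps-\EEE_{P^*}s^*=\EEE[2k(X,F)+2a(X)-k^*(F,F)]\leq1.
\end{equation}
Take a system with $\EEE_Ps=t_0$ and $\EEE_{P^*}s^*=r_0$. By (R1), the choice $X\sim G$, $F=G+z(F_X-G)$ defines another system for all $z$ near $1$. Its corresponding values are $z$ and $z^2$, by \eqref{eq:values}. Use the first system with probability $\varepsilon$ and the second with probability $1-\varepsilon$, where $\varepsilon>0$ is small and $z=\sqrt{(1-\varepsilon r_0)/(1-\varepsilon)}$. The mixture has $\EEE_{P^*}s^*=1$, so the hypothesis gives
\[
\varepsilon t_0+\sqrt{(1-\varepsilon)(1-\varepsilon r_0)}\leq1.
\]
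Differentiating at $\varepsilon=0$ gives $2t_0-r_0\leq1$, which is \eqref{eq:L}. Equality holds when $X\sim G$ and $F=F_X$.

Next take $X\sim G$ and $F=F_X+\varepsilon f(X)\,gG$. By (R1), this is a forecast system for small $\varepsilon$ of either sign. Symmetry of $P_\tau$ gives $\EEE[f(X)F_X]=(Tf)G$, and so
\[
L=1+\varepsilon\big\{2k(fG,gG)-k^*((Tf)G,gG)-k^*(gG,(Tf)G)\big\}-\varepsilon^2\,k^*(gG,gG)\int f^2\,\dd G.
\]
By \eqref{eq:L} the coefficient of $\varepsilon$ vanishes and that of $\varepsilon^2$ is nonpositive. Since $G$ is not a point mass, $f$ can be chosen nonzero. This proves (i) and (ii).

Finally take $X\sim(1+\varepsilon f)G$ and $F=F_X-\varepsilon(Tf)G$. Again this is a forecast system for small $\varepsilon$. Because $k$ and $k^*$ are doubly centred, every term of $L$ that involves $(Tf)G$ is of order $\varepsilon^2$. Writing $w(x)$ for the left-hand side of (iii), we obtain
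\[
L=\int w\,\dd G+\varepsilon\int fw\,\dd G+O(\varepsilon^2),\qquad\int w\,\dd G=1.
\]
Thus $w$ is orthogonal to all bounded centred functions, and equals $1$ almost everywhere.
\end{proof}

\begin{lem}\label{lem:feature}
Suppose that $G$ has full support and that $k$ is bounded, continuous, symmetric and doubly centred. If $k(gG,gG)\geq0$ for all bounded centred $g$, then $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a bounded continuous centred map $\varphi$ into a separable Hilbert space.
\end{lem}

\begin{proof}
By double centring, the inequality holds for all bounded $g$. Take $g=\sum_jc_j\one_{B_j}/G(B_j)$, where the balls $B_j$ shrink to points $x_j$. Continuity gives $\sum_{i,j}c_ic_jk(x_i,x_j)\geq0$. So $k$ has a reproducing kernel Hilbert space, and we put $\varphi(x)=k(x,\cdot\,)$. This map is bounded and continuous because $k$ is, and its closed span is separable because $\cO$ is. Lastly, $\|\int\varphi\,\dd G\|^2=k(G,G)=0$.
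\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Assume (ii). The eigenfunction condition implies that $\varphi$ is centred, and \eqref{eq:kappa phi} gives $\kappa_d(P_\tau)=\ee^{-\lambda\tau}$. So $\Phi(P_\tau)$ is strictly decreasing by \eqref{eq:same order}. If $\Phi(P^*)\leq\Phi(P_{2\tau})$, then $\kappa_d(P^*)\leq\ee^{-2\lambda\tau}$. Proposition~\ref{prop:kappa} gives $\kappa_d(P)\leq\ee^{-\lambda\tau}$, and hence $\Phi(P)\leq\Phi(P_\tau)$. This proves (i).

Now assume (i).

\textit{Step 1: normalizing the level sets.} By (R1) and the semigroup property, $P_\sigma\to G\otimes G$ in total variation as $\sigma\to\infty$. Let $V$ be the function of Definition~\ref{def:identifiable} for the value $\Phi(P_\tau)$. It has negative expectation under $P_\sigma$ for $\sigma>\tau$, so $V(G,G)\leq0$ and $\Phi(G\otimes G)\leq\Phi(P_\tau)$. As this holds for every $\tau$ and the right-hand side is strictly decreasing, the inequality is strict. Hence $V(G,G)<0$. Put $s_\tau=1-V/V(G,G)$. Then $s_\tau(G,G)=0$, $\EEE_{P_\tau}s_\tau=1$ and
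\begin{equation}\label{eq:level}
\sgn(\EEE_Ps_\tau-1)=\sgn(\Phi(P)-\Phi(P_\tau))\qquad\forall P\in\cJ.
\end{equation}
Let $k_\tau$ and $a_\tau$ be the components of $s_\tau$ in \eqref{eq:anova}. By (i), Lemma~\ref{lem:perturb} applies to $s=s_\tau$ and $s^*=s_{2\tau}$ for every $\tau$.

Write $[k,C]=\iint kC\,\dd G\,\dd G$. If $C$ is doubly centred and $|C|\leq1$, then $P=(1+C)(G\otimes G)$ belongs to $\cJ$ and $\EEE_Ps_\sigma=[k_\sigma,C]$. For such $C$, \eqref{eq:level} gives
\begin{equation}\label{eq:nested}
[k_\sigma,C]\geq1\quad\Longrightarrow\quad[k_{\sigma'},C]>1\text{ for all }\sigma'>\sigma.
\end{equation}

\textit{Step 2: only one decay rate occurs.} Put $q_\tau(i)=k_\tau(e_iG,e_iG)$. Lemma~\ref{lem:perturb}(ii), applied at $\tau/2$, gives $q_\tau(i)\geq0$. Part (i) of the lemma gives $q_{2\tau}(i)=\ee^{\lambda_i\tau}q_\tau(i)$, and therefore
\begin{equation}\label{eq:growth}
q_{2^n\tau}(i)=\ee^{\lambda_i(2^n-1)\tau}q_\tau(i).
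\end{equation}
Suppose that $q_\tau(i)>0$ and $q_{\tau'}(j)>0$ with $\lambda_i<\lambda_j$. Let
\[
C(x,y)=\varepsilon\big(e_i(x)e_i(y)-\eta\,e_j(x)e_j(y)\big),
\]
where $\varepsilon>0$ is so small that $|C|\leq1$ for all $\eta$ in $(0,1]$. Then $[k_\sigma,C]=\varepsilon(q_\sigma(i)-\eta q_\sigma(j))$. By \eqref{eq:growth}, we can choose $\sigma=2^n\tau$ with $\varepsilon q_\sigma(i)\geq2$, and then $\eta>0$ with $[k_\sigma,C]\geq1$. But \eqref{eq:growth} also shows that $[k_{2^m\tau'},C]\to-\infty$ as $m\to\infty$, contradicting \eqref{eq:nested}. Hence there is $\lambda>0$ such that $q_\tau(i)=0$ for all $\tau$ whenever $\lambda_i\neq\lambda$.

Let $\bar k_{2\tau}$ be the symmetric part of $k_{2\tau}$. It defines a positive semidefinite form by Lemma~\ref{lem:perturb}(ii). The Cauchy--Schwarz inequality then gives $\bar k_{2\tau}(e_iG,e_jG)=0$ whenever $\lambda_i\neq\lambda$. By Lemma~\ref{lem:perturb}(i),
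\[
k_\tau(e_iG,e_jG)=\ee^{-\lambda_i\tau}\bar k_{2\tau}(e_iG,e_jG)=\ee^{-\lambda\tau}\bar k_{2\tau}(e_iG,e_jG)\qquad\forall i,j.
\]
Both kernels are doubly centred, so $k_\tau=\ee^{-\lambda\tau}\bar k_{2\tau}$ almost everywhere. By continuity and full support, this holds everywhere. Thus every $k_\tau$ is symmetric, and
\begin{equation}\label{eq:doubling}
k_{2\tau}=\ee^{\lambda\tau}k_\tau.
\end{equation}

\textit{Step 3: the kernels are proportional.} Fix $\tau$ and $\tau'$, and let $C$ be bounded and doubly centred with $[k_\tau,C]>0$. Scale $C$ so that $|C|\leq1$. By \eqref{eq:doubling}, $[k_{2^n\tau},C]\geq1$ for some $n$. By \eqref{eq:nested}, $[k_{2^m\tau'},C]>1$ for large $m$, and so $[k_{\tau'},C]>0$ by \eqref{eq:doubling} again. Exchanging $\tau$ and $\tau'$ shows that the linear functionals $[k_\tau,\cdot\,]$ and $[k_{\tau'},\cdot\,]$ are positive on the same bounded doubly centred functions. Hence $[k_\tau-\beta k_{\tau'},\cdot\,]$ vanishes on all such functions for some $\beta>0$. Taking $C=k_\tau-\beta k_{\tau'}$ gives $k_\tau=\beta k_{\tau'}$.

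These kernels are nonzero because $\EEE_{P_\tau}k_\tau=1$. By Lemma~\ref{lem:feature}, we can write
\[
k_\tau(x,y)=\beta_\tau\langle\varphi(x),\varphi(y)\rangle,\qquad\beta_\tau>0,
\]
where $\varphi$ is bounded, continuous and centred, and $\int\|\varphi\|^2\,\dd G=1$. If $\lambda_i\neq\lambda$, then $\beta_\tau\|\int\varphi e_i\,\dd G\|^2=q_\tau(i)=0$. Each of the countably many coordinates of $\varphi$ therefore lies in the closed span of those $e_i$ with $\lambda_i=\lambda$. It follows that $T_\tau\varphi=\ee^{-\lambda\tau}\varphi$ almost everywhere. The normalization $\EEE_{P_\tau}k_\tau=1$ now gives $\beta_\tau=\ee^{\lambda\tau}$.

\textit{Step 4: the correction for chance.} Substituting these facts in Lemma~\ref{lem:perturb}(iii) gives $\|\varphi(x)\|^2+2a_\tau(x)=1$ almost everywhere, and hence everywhere by continuity. For every $P$ in $\cJ$,
\[
\EEE_Ps_\tau-1=\ee^{\lambda\tau}\,\EEE_P\langle\varphi(X),\varphi(Y)\rangle-\tfrac12\big(1+\EEE_P\|\varphi(X)\|^2\big).
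\]
By \eqref{eq:kappa phi}, this has the sign of $\kappa_d(P)-\ee^{-\lambda\tau}$. Together with \eqref{eq:level}, this proves \eqref{eq:same order}. In particular $\Phi(P)=\Phi(P_\tau)$ whenever $\kappa_d(P)=\ee^{-\lambda\tau}$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heidke}]
Take $d$ and $\lambda$ from Theorem~\ref{thm:kappa}, and let $\Pi_\sigma$ be the joint distribution of the Peirce process at lead time $\sigma$. Since $\kappa_d(\Pi_\sigma)=\ee^{-\sigma}$, we have $\Phi(\Pi_\sigma)=\Phi(P_{\sigma/\lambda})$. So condition (ii) of the theorem holds for the Peirce process with decay rate $1$, proving (i). For (ii), every negative definite kernel on two points is a multiple of $\one\{x\neq y\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
Let $s_0=(S(G,G)-S)/(S(G,G)-\EEE_GS(Y,Y))$, so that $\Sk_S(P)=\EEE_Ps_0$. Decompose $s_0=k+a+h$ as in \eqref{eq:anova}, and note that $\int k(y,y)\,\dd G(y)=1$.

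To prove (i), suppose that $\psi_S(u^2)=u$. Apply Lemma~\ref{lem:perturb} to the Peirce process with $\ee^{-\tau}=u$, $s=s_0/u$ and $s^*=s_0/u^2$. Since $Tf=uf$ for centred $f$, part (i) of the lemma gives $k(fG,gG)=k(gG,fG)$. By continuity and full support, $k$ is symmetric. Part (ii) of the lemma and Lemma~\ref{lem:feature} give $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$, with $\varphi$ centred and $\int\|\varphi\|^2\,\dd G=1$. Part (iii) of the lemma, with continuity, gives
\begin{equation}\label{eq:a}
a(x)=\tfrac u2\big(1-k(x,x)\big)\qquad\forall x\in\cO.
\end{equation}
For $d$ as in \eqref{eq:d},
\[
S_{d,u}(x,y)=u\,k(x,x)-2k(x,y)+k(y,y)-(1-u),
\]
which differs from $-2s_0(x,y)$ by a function of $y$. So $S$ is equivalent to $S_{d,u}$. The converse follows from Proposition~\ref{prop:Sdu} and \eqref{eq:universal}.

For (ii), if $\Gamma(S)=1/4$ then $\psi_S(1/4)=1/2$, and (i) applies. The converse is Proposition~\ref{prop:Sdu} with $u=1/2$.

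For (iii), suppose that (a) holds. Then \eqref{eq:a} holds for two values of $u$, which forces $a=0$ and $k(x,x)=1$. The first identity says that $S$ is equitable. The second says that $d(x,G)$ is constant, so $S_{d,u}$ is equivalent to $d$. This proves (c). If (c) holds then $\Sk_S=\kappa_d$, and (b) follows from Proposition~\ref{prop:kappa} and \eqref{eq:universal}. Clearly (b) implies (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rescale}]
There are $\delta>0$ and $p'<1/2$ such that $\varphi(Y)$ has probability at most $p'$ of lying in any ball of radius $\delta$. Otherwise there would be balls of radius $1/n$ with mass at least $1/2-1/n$. By Fatou's lemma some point would lie in infinitely many of them, and it would be an atom of mass at least $1/2$.

Put $D(y)=\|\varphi(y)-m\|^2+\sigma^2$ and $J(m,\sigma)=\EEE_G\ln(D(Y)/\sigma)$. Since $D/\sigma\geq\max(\sigma,2\|\varphi-m\|)$ and $\varphi$ is bounded, $J\to\infty$ as $\sigma+\|m\|\to\infty$. For $\sigma<\delta$,
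\[
J(m,\sigma)\geq(1-2p')\ln(1/\sigma)+2(1-p')\ln\delta,
\]
so $J\to\infty$ as $\sigma\to0$, uniformly in $m$. A minimizing sequence therefore has a subsequence along which $m$ converges weakly and $\sigma$ converges in $(0,\infty)$. Its limit minimizes $J$, by weak lower semicontinuity of the norm and Fatou's lemma.

At the minimum, differentiation gives $\EEE_G[(\varphi-m)/D]=0$ and $\EEE_G[2\sigma^2/D]=1$. So the map
\[
\tilde\varphi=\big(2\sigma(\varphi-m)/D,\ 1-2\sigma^2/D\big)
\]
into $\cH\oplus\RRR$ is centred. Direct calculation gives $\|\tilde\varphi\|=1$ and $\|\tilde\varphi(x)-\tilde\varphi(y)\|^2=4\sigma^2\tilde d(x,y)$. Hence $\tilde d$ is negative definite, and $4\sigma^2\tilde d(x,G)=2$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equitable}]
If $p<1/2$, the lower bounds are \eqref{eq:universal}. Apply Proposition~\ref{prop:rescale} to an embedding $\varphi$ of $\cO$ in the Hilbert cube. The resulting kernel attains the bounds by Proposition~\ref{prop:kappa}.

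Suppose now that $p\geq1/2$. Write $G=(1-b)\delta_o+bH$ with $H(\{o\})=0$, and let $e=H-\delta_o$.

\textit{Lower bound.} Fix $\rho$ in $[0,1]$. If $\rho\leq b/(1-b)$, put $\Delta=2\sqrt{b(1-b)\rho}$ and $q=1/2$. Otherwise put $\Delta=b+(1-b)\rho$ and $q=b/\Delta$. In both cases
\begin{equation}\label{eq:params}
b\leq q\leq\tfrac12,\quad q\Delta\leq b,\quad(1-q)\Delta\leq1-b,\quad\frac{q(1-q)\Delta}{b(1-b)}=\Psi_b(\rho),\quad\Delta\Psi_b(\rho)=\rho.
\end{equation}
Let $A$, $B$ and $Z$ be independent, where $A$ and $B$ are Bernoulli with means $q$ and $(1-q)/(1-b)$, and $Z\sim H$. Put $\xi=\delta_Z-H$. Let $X=Z$ if $A=1$ and $X=o$ otherwise, and let
\[
F=G+\Delta(A-q)e+\Delta AB\,\xi.
\]
As a combination of $\delta_o$, $H$ and $\delta_Z$, the measure $F$ has nonnegative coefficients by \eqref{eq:params}. Also $\EEE F=G$, so $(F,X)$ is a forecast system.

Let $\Lambda=\EEE_G[\delta_Y\otimes\delta_Y]-G\otimes G$. Conditioning on whether $Y=o$ gives
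\[
\Lambda=b(1-b)\Big(e\otimes e+\frac{\EEE[\xi\otimes\xi]}{1-b}\Big).
\]
Since $\delta_X=\delta_o+Ae+A\xi$, and $\xi$ has mean zero and is independent of $(A,B)$,
\begin{align*}
\EEE[\delta_X\otimes(F-G)]&=\Delta q(1-q)\Big(e\otimes e+\frac{\EEE[\xi\otimes\xi]}{1-b}\Big)=\Psi_b(\rho)\Lambda,\\
\EEE[(F-G)\otimes(F-G)]&=\Delta^2q(1-q)\Big(e\otimes e+\frac{\EEE[\xi\otimes\xi]}{1-b}\Big)=\rho\Lambda.
\end{align*}
Thus $P=Q\otimes G+\Psi_b(\rho)\Lambda$ and $P^*=G\otimes G+\rho\Lambda$, where $Q$ is the distribution of $X$. If $S$ is equitable then $S(Q,G)=S(G,G)$, so $t=\Psi_b(\rho)$ and $r=\rho$.

\textit{Upper bound.} Consider the Peirce score
\[
S(x,y)=(1-b)\one\{x=o,\,y\neq o\}+b\,\one\{x\neq o,\,y=o\}.
\]
Given any forecast system, put $W=1-F(\{o\})$ and $q=\PPP(X\neq o)$. Then $\EEE W=b$, and
\[
b(1-b)\,t=\EEE[(W-b)\one\{X\neq o\}],\qquad b(1-b)\,r=\Var W.
\]
In particular $0\leq r\leq1$. The Cauchy--Schwarz inequality gives
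\begin{equation}\label{eq:cs}
b(1-b)\,t^2\leq q(1-q)\,r.
\end{equation}
Since $q(1-q)\leq1/4$, this proves $t\leq\Psi_b(r)$ when $r\leq b/(1-b)$.

For larger $r$ we have $\Psi_b(r)\geq1/(2(1-b))$, so we may assume that $(1-b)t>1/2$. Now
\[
b(1-b)t=\EEE[(b-W)\one\{X=o\}]\leq b(1-q).
\]
Hence $1-q\geq(1-b)t>1/2$, and $q(1-q)\leq(1-b)t\,(1-(1-b)t)$. Substituting in \eqref{eq:cs} gives $t\leq r/(b+(1-b)r)=\Psi_b(r)$. As $\Psi_b$ is increasing, $\psi_S=\Psi_b$.

Finally, $\Psi_b$ is concave. The derivative of $\Psi_b(\rho)-\rho$ vanishes at $\rho=1/(16b(1-b))$ if $b\geq1/4$, and at $\rho=\sqrt b/(1+\sqrt b)$ if $b\leq1/4$. The maximum is $\gamma(b)$ in both cases, which gives the statements about $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gds}]
Fix $\alpha$ in $\RG$, and put $\theta=G^{-1}(\alpha)$, $\beta=(1-u)\alpha+u/2$ and $W_\alpha=F(\theta)$. Then $\EEE W_\alpha=G(\theta)=\alpha$. Given $(F,X)$, the expected elementary score of the sampled forecast is $W_\alpha(1-W_\alpha)$. That of $X$ is $\beta(1-W_\alpha)$ if $X\leq\theta$, and $(1-\beta)W_\alpha$ otherwise. By Tonelli's theorem, $S^{(u)}(G,G)=c$ and the sampled forecast has mean score at most $c$. Therefore
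\begin{equation}\label{eq:gds bound}
c\,(t-r)\leq\int_{\RG}\EEE\,g_\beta(W_\alpha)\,\dd\mu(\alpha),\qquad g_\beta(w)=\max\{(1-w)(w-\beta),\ w(\beta-w)\}.
\end{equation}
Equality holds if, for each $\alpha$, we have $X\leq\theta$ when $W_\alpha>\beta$ and $X>\theta$ when $W_\alpha<\beta$.

\textit{Upper bounds.} If $\ell$ is affine and $\ell\geq g_\beta$ on $[0,1]$, then $\EEE\,g_\beta(W_\alpha)\leq\ell(\alpha)$. We use three such functions.
\begin{enumerate}
\item[(a)] The function $\ell(w)=(\beta-1/4)^2+(1/2-\beta)w$ exceeds the two branches of $g_\beta$ by $(w-\beta-1/4)^2$ and $(w-\beta+1/4)^2$. We have $\ell(\alpha)=\alpha(1-\alpha)/4$ when $u=1/2$, and $\ell(\alpha)=1/16$ when $u=0$ or $u=1$.
\item[(b)] For $u=0$ and $\alpha<1/4$, take $\ell(w)=(1-\sqrt\alpha)^2w$. It exceeds the first branch by $(w-\sqrt\alpha)^2$. It dominates the second, with equality at $w=0$, because $(1-\sqrt\alpha)^2>\alpha$. Here $\ell(\alpha)=\alpha(1-\alpha)\gamma(\alpha)$.
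\item[(c)] For $u=1$ and $\alpha<1/4$, take $\ell(w)=\alpha^2+(1/2-2\alpha)w$. On $[0,1/2]$ it exceeds $g_{1/2}$ by $(w-\alpha)^2$. It also dominates on $[1/2,1]$, because it is increasing and $g_{1/2}(w)=g_{1/2}(1-w)$. Here $\ell(\alpha)=\alpha(1-\alpha)\gamma_1(\alpha)$.
\end{enumerate}
The case $\alpha>3/4$ follows from the identity $g_\beta(w)=g_{1-\beta}(1-w)$. Substitution in \eqref{eq:gds bound} gives the three upper bounds.

\textit{Attainment.} For $u=1/2$, use $X\sim G$ and $F=(\delta_X+G)/2$. In the other two cases we need a single forecast system that gives equality at every $\alpha$. We specify a continuous distribution function $q$ on $(0,1)$ and continuous nondecreasing functions $w^-\leq w^+$. For $u=0$, let
\[
(q,\,w^-,\,w^+)(\alpha)=
\begin{cases}
(\sqrt\alpha,\ 0,\ \sqrt\alpha), & \alpha\leq1/4,\\
(1/2,\ \alpha-1/4,\ \alpha+1/4), & 1/4\leq\alpha\leq3/4,\\
(1-\sqrt{1-\alpha},\ 1-\sqrt{1-\alpha},\ 1), & \alpha\geq3/4.
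\end{cases}
\]
For $u=1$, let $q$ be the uniform distribution function on $(1/4,3/4)$, and let $w^-(\alpha)=\min(\alpha,1/4)$ and $w^+(\alpha)=\max(\alpha,3/4)$. In both cases $qw^++(1-q)w^-=\alpha$.

Draw $V$ from $q$. Define $W_\alpha=w^+(\alpha)$ for $\alpha\geq V$ and $W_\alpha=w^-(\alpha)$ for $\alpha<V$. Then $\alpha\mapsto W_\alpha$ is a random distribution function on $(0,1)$ whose mean is the uniform one. Let $F$ be the image of this distribution under $G^{-1}$, and let $X=G^{-1}(V)$. Then $\EEE F=G$. For $\alpha$ in $\RG$ we have $F(G^{-1}(\alpha))=W_\alpha$, and $X\leq G^{-1}(\alpha)$ if and only if $V\leq\alpha$. Since $w^-(\alpha)<\beta<w^+(\alpha)$, equality holds in \eqref{eq:gds bound}. Moreover $W_\alpha$ lies almost surely at a point where the relevant $\ell$ touches $g_\beta$. So the upper bounds are attained.

The last assertion follows because $\gamma(b)-\gamma_1(b)=2(\sqrt b-1/2)^2/(1-b)>0$ for $b<1/4$.
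\end{proof}

\begin{thebibliography}{99}

\bibitem[Ben Bouall\`egue et~al.(2018)]{ben2018}
Ben Bouall\`egue, Z., Haiden, T., and Richardson, D.~S. (2018). The diagonal score: definition, properties, and interpretations. \textit{Q. J. R. Meteorol. Soc.}, 144, 1463--1473.

\bibitem[Blau and Michaeli(2018)]{blau2018}
Blau, Y. and Michaeli, T. (2018). The perception-distortion tradeoff. \textit{Proc. IEEE Conference on Computer Vision and Pattern Recognition}, 6228--6237.

\bibitem[Bryan and Enger(1967)]{bryan1967}
Bryan, J.~G. and Enger, I. (1967). Use of probability forecasts to maximize various skill scores. \textit{J. Appl. Meteorol.}, 6, 762--769.

\bibitem[Cohen(1968)]{cohen1968}
Cohen, J. (1968). Weighted kappa: nominal scale agreement with provision for scaled disagreement or partial credit. \textit{Psychol. Bull.}, 70, 213--220.

\bibitem[Cover and Hart(1967)]{cover1967}
Cover, T.~M. and Hart, P.~E. (1967). Nearest neighbor pattern classification. \textit{IEEE Trans. Inform. Theory}, 13, 21--27.

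\bibitem[Dekel(1986)]{dekel1986}
Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \textit{J. Econom. Theory}, 40, 304--318.

\bibitem[Ehm et~al.(2016)]{ehm2016}
Ehm, W., Gneiting, T., Jordan, A., and Kr\"uger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \textit{J. R. Stat. Soc. B}, 78, 505--562.

\bibitem[Ferro(2014)]{ferro2014}
Ferro, C.~A.~T. (2014). Fair scores for ensemble forecasts. \textit{Q. J. R. Meteorol. Soc.}, 140, 1917--1923.

\bibitem[Gandin and Murphy(1992)]{gandin1992}
Gandin, L.~S. and Murphy, A.~H. (1992). Equitable skill scores for categorical forecasts. \textit{Mon. Weather Rev.}, 120, 361--370.

\bibitem[Gerrity(1992)]{gerrity1992}
Gerrity, J.~P. (1992). A note on Gandin and Murphy's equitable skill score. \textit{Mon. Weather Rev.}, 120, 2709--2712.

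\bibitem[Gneiting(2012)]{gneiting2012}
Gneiting, T. (2012). On the Cover--Hart inequality: what's a sample of size one worth? \textit{Stat}, 1, 12--17. arXiv:1206.3381.

\bibitem[Heidke(1926)]{heidke1926}
Heidke, P. (1926). Berechnung des Erfolges und der G\"ute der Windst\"arkevorhersagen im Sturmwarnungsdienst. \textit{Geogr. Ann.}, 8, 301--349.

\bibitem[Hersch(1970)]{hersch1970}
Hersch, J. (1970). Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes. \textit{C. R. Acad. Sci. Paris S\'er. A}, 270, 1645--1648.

\bibitem[Hogan et~al.(2010)]{hogan2010}
Hogan, R.~J., Ferro, C.~A.~T., Jolliffe, I.~T., and Stephenson, D.~B. (2010). Equitability revisited: why the ``equitable threat score'' is not equitable. \textit{Weather Forecast.}, 25, 710--726.

\bibitem[Leith(1974)]{leith1974}
Leith, C.~E. (1974). Theoretical skill of Monte Carlo forecasts. \textit{Mon. Weather Rev.}, 102, 409--418.

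\bibitem[Lin(1989)]{lin1989}
Lin, L.~I.-K. (1989). A concordance correlation coefficient to evaluate reproducibility. \textit{Biometrics}, 45, 255--268.

\bibitem[Mason(1979)]{mason1979}
Mason, I. (1979). On reducing probability forecasts to yes/no forecasts. \textit{Mon. Weather Rev.}, 107, 207--211.

\bibitem[North et~al.(2013)]{north2013}
North, R., Trueman, M., Mittermaier, M., and Rodwell, M.~J. (2013). An assessment of the SEEPS and SEDI metrics for the verification of 6~h forecast precipitation accumulations. \textit{Meteorol. Appl.}, 20, 164--175.

\bibitem[Peirce(1884)]{peirce1884}
Peirce, C.~S. (1884). The numerical measure of the success of predictions. \textit{Science}, 4, 453--454.

\bibitem[P\'olya and Szeg\H{o}(1931)]{polya1931}
P\'olya, G. and Szeg\H{o}, G. (1931). \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen. \textit{J. Reine Angew. Math.}, 165, 4--49.

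\bibitem[Potts et~al.(1996)]{potts1996}
Potts, J.~M., Folland, C.~K., Jolliffe, I.~T., and Sexton, D. (1996). Revised ``LEPS'' scores for assessing climate model simulations and long-range forecasts. \textit{J. Climate}, 9, 34--53.

\bibitem[Rodwell et~al.(2010)]{rodwell2010}
Rodwell, M.~J., Richardson, D.~S., Hewson, T.~D., and Haiden, T. (2010). A new equitable score suitable for verifying precipitation in numerical weather prediction. \textit{Q. J. R. Meteorol. Soc.}, 136, 1344--1363.

\bibitem[Sardeshmukh et~al.(2000)]{sardeshmukh2000}
Sardeshmukh, P.~D., Compo, G.~P., and Penland, C. (2000). Changes of probability associated with El Ni\~no. \textit{J. Climate}, 13, 4268--4286.

\bibitem[Schoenberg(1938)]{schoenberg1938}
Schoenberg, I.~J. (1938). Metric spaces and positive definite functions. \textit{Trans. Amer. Math. Soc.}, 44, 522--536.

\bibitem[Steinwart et~al.(2014)]{steinwart2014}
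Steinwart, I., Pasin, C., Williamson, R.~C., and Zhang, S. (2014). Elicitation and identification of properties. \textit{Proc. 27th Conference on Learning Theory}, 482--526.

\bibitem[Stephenson(2000)]{stephenson2000}
Stephenson, D.~B. (2000). Use of the ``odds ratio'' for diagnosing forecast skill. \textit{Weather Forecast.}, 15, 221--232.

\bibitem[Taggart and Loveday(2026)]{taggart2026}
Taggart, R.~J. and Loveday, N. (2026). On equitable scoring functions and optimal forecasting behaviour. arXiv:2608.06710.

\bibitem[Taggart et~al.(2022)]{taggart2022}
Taggart, R., Loveday, N., and Griffiths, D. (2022). A scoring framework for tiered warnings and multicategorical forecasts based on fixed risk measures. \textit{Q. J. R. Meteorol. Soc.}, 148, 1389--1406.

\end{thebibliography}

\end{document}
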